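\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ber}{\operatorname{Bern}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LIM}{\operatorname*{LIM}}

\begin{document}

\title{Tensorizable $f$-divergences: A Characterization from Coin Flips and a Classification up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $f$-divergence tensorizes if its value on a pair of product measures is a function of its values on the factors. Cruz, Calmon and Yu proved that this happens only for power divergences and nonnegative combinations of the Kullback-Leibler (KL) and reverse KL divergences. We strengthen their theorem in two directions. First, we reach the same conclusion from independent and identically distributed coin flips. It suffices that, for a single choice of sample sizes $m\neq n$, the divergence between $n$ flips of two coins be a function of the divergence between $m$ flips, for all coins whose biases differ by less than a fixed $\delta>0$. No regularity is assumed beyond the convexity of $f$. Second, we determine the nonzero $f$-divergences that tensorize up to a constant factor independent of the number of coordinates. They are the power divergences of order outside $[0,1]$ and the $f$-divergences within constant factors of the squared Hellinger distance, the KL divergence, the reverse KL divergence or the Jeffreys divergence.
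\end{abstract}

\section{Introduction}
Many arguments in statistics and information theory pass from one observation to many through an identity of the form
\begin{equation}
\label{eq:tensor}
D_f(P_1\otimes P_2\Vert Q_1\otimes Q_2)=\tau_f\bigl(D_f(P_1\Vert Q_1),D_f(P_2\Vert Q_2)\bigr).
\end{equation}
An $f$-divergence \cite{csiszar} is \emph{tensorizable} if some function $\tau_f$ makes \eqref{eq:tensor} true for all pairs with finite divergence. Building on \cite{CDC}, Cruz, Calmon and Yu \cite{CCY} showed that the tensorizable $f$-divergences are the nonnegative combinations of the Kullback-Leibler (KL) and reverse KL divergences, together with the power divergences.

Applications often need much less than \eqref{eq:tensor}. In hypothesis testing, the factors are usually identical and the alphabet is fixed. In sample complexity bounds, a formula that is correct up to a constant factor is often as useful as an identity. The theorem of \cite{CCY} leaves open whether other divergences have composition rules in these settings. We show that the first setting admits no new divergence, even for a binary alphabet and two prescribed sample sizes. The second setting admits new divergences, and we find all of them.

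\subsection{Contributions and Methods}
Our main result (Theorem~\ref{thm:main}) contains the following statement.
\begin{center}
\fbox{\parbox{0.86\linewidth}{Fix positive integers $m\neq n$ and $\delta>0$. Suppose that $D_f(\Ber(p)^{\otimes n}\Vert\Ber(q)^{\otimes n})$ is a function of $D_f(\Ber(p)^{\otimes m}\Vert\Ber(q)^{\otimes m})$ on the set of $p,q\in(0,1)$ with $0<|p-q|<\delta$. Then $D_f$ is a power divergence or a nonnegative combination of the KL and reverse KL divergences.}}
\end{center}
The case $(m,n)=(1,2)$ already implies the characterization in \cite{CCY}. The proof there begins by mixing experiments in one factor while the other stays fixed, which shows that $\tau_f$ is affine in each argument. This step is unavailable to us, since a mixture of binary experiments is generally not binary and our factors cannot be varied separately. The work is divided into three parts.
\begin{enumerate}
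\item We eliminate the unknown composition rule by passing to a Jacobian equation, and deduce that $f$ is smooth. Coins that rarely land heads then give an equation relating $f(x^2)$ to $f(x)$ and $f'(x)$.
\item We prove that $s\mapsto f(e^s)$ extends to an entire function of exponential type. This lets us evaluate the Jacobian equation near the complex log-likelihood ratio $2\pi i$, where it forces $f''$ to be a finite sum of powers. The two equations then leave only the stated divergences. As a consequence, every other $f$-divergence ranks some two pairs of coins in opposite orders at the sample sizes $m$ and $n$ (Corollary~\ref{cor:reversal}).
\item We classify the nonzero $f$-divergences that tensorize up to a constant factor, uniformly in the number of coordinates (Theorem~\ref{thm:approx}). They are the power divergences of order outside $[0,1]$ and the $f$-divergences comparable to the squared Hellinger, KL, reverse KL or Jeffreys divergence. Repeated coin flips again detect every failure.
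\end{enumerate}

\subsection{Related Work}
\paragraph{Exact tensorization}
The notion was formalized in \cite{CDC}, which treats polynomial composition rules under regularity assumptions. The closest work to ours is \cite{CCY}, which removes those assumptions. Its authors note that their result holds on any nontrivial class of spaces closed under products; such a class contains arbitrarily large alphabets. They also use a doubling relation to spread local uniqueness over the whole line, and we borrow this idea in Appendix~\ref{app:entire}. For trace-form entropies, Enciso and Tempesta \cite{ET} characterize composability under differentiability assumptions, again by varying two factors separately.

\paragraph{Binary alphabets}
Sum-form functional equations are surveyed in \cite{ESS}. Their versions for two binary factors need separate methods \cite{DJ,Losonczi}, and are studied there with a prescribed form of composition rule. Jiao et al.\ \cite{Jiao} show that some characterizations of divergences fail on the binary alphabet, so the restriction to coins is not harmless in general. Our proof of smoothness follows the scheme of J\'arai's regularity theory \cite{Jarai}.

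\paragraph{Inequalities for product measures}
Kontorovich \cite{KonTV} showed that estimates of the total variation distance between $n$-fold products in terms of the marginal distances must have a gap of order $\sqrt n$. In \cite{KonHom} he characterized the $f$-divergences that grow by at most a constant factor when all factors are replaced by their average. That property is a one-sided inequality, and he shows that it is decided by two coin flips. It holds for total variation and fails for $\chi^2$, whereas the opposite is true of the property in Theorem~\ref{thm:approx}. Upper bounds in terms of marginal divergences are studied in \cite{Abin}.

\paragraph{Additive divergences}
Mu et al.\ \cite{MPST} represent the additive divergences that satisfy data processing, on bounded experiments, as mixtures of R\'enyi divergences. Their functionals need not be $f$-divergences, but the composition rule is prescribed and the factors are not restricted to identical coins.

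\section{Preliminaries}
A \emph{generator} is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. If $P$ and $Q$ have densities $p$ and $q$ with respect to a measure $\lambda$, then
\[
D_f(P\Vert Q)\coloneqq\int_{pq>0}q\,f(p/q)\,d\lambda+Q(p=0)\lim_{u\to0}f(u)+P(q=0)\lim_{u\to\infty}\frac{f(u)}u,
\]
with $0\cdot\infty=0$. Generators that differ by a multiple of $u-1$ define the same divergence, and we call them \emph{equivalent}. Every generator is equivalent to a \emph{normalized} one, meaning $f\geq0$. We call $f$ \emph{nontrivial} if it is not affine, and \emph{definite} if it is not affine on any neighborhood of $1$. The \emph{dual} generator $uf(1/u)$ exchanges the roles of $P$ and $Q$. Table~\ref{tab:div} fixes our conventions. We write $X\asymp Y$ if $C^{-1}Y\leq X\leq CY$ for a constant $C$, and call $D_f$ and $D_g$ \emph{comparable} if $D_f\asymp D_g$ over all pairs of probability measures.

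\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Name}&\textbf{Notation}&\textbf{Generator}\\
\midrule
KL divergence&$\KL(P\Vert Q)$&$u\log u$\\
Reverse KL divergence&$\KL(Q\Vert P)$&$-\log u$\\
Jeffreys divergence&$\KL(P\Vert Q)+\KL(Q\Vert P)$&$(u-1)\log u$\\
Squared Hellinger distance&$H^2(P,Q)$&$\frac12(\sqrt u-1)^2$\\
Power divergence of order $\alpha$, with $c\alpha(\alpha-1)>0$&$D_{\alpha,c}(P\Vert Q)$&$c(u^\alpha-1)$\\
\bottomrule
\end{tabular}
\caption{The divergences that appear in the two characterizations.}
\label{tab:div}
\end{table}

\begin{definition}[Coin pair]
A \emph{coin pair} is a pair $(P,Q)=(\Ber(p),\Ber(q))$ with distinct $p,q\in(0,1)$. Up to relabeling the outcomes, it is determined by the two values $x<1<y$ of $dP/dQ$, and we identify it with $z=(x,y)$. For $\delta\in(0,1]$, let $\Omega_\delta$ be the open set of coin pairs with $|p-q|<\delta$.
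\end{definition}

The values $x$ and $y$ have $Q$-probabilities
\[
a=\frac{y-1}{y-x},\qquad b=\frac{1-x}{y-x},
\]
and
\begin{equation}
\label{eq:tv}
|p-q|=a(1-x)=b(y-1)<\min\{1-x,\,y-1\}.
\end{equation}
We also use the coordinates $s=\log x$ and $t=\log y$, and put $F(s)\coloneqq f(e^s)$. The divergence after $k$ flips is
\begin{equation}
\label{eq:dk}
d_k^f(z)\coloneqq D_f(P^{\otimes k}\Vert Q^{\otimes k})=\sum_{j=0}^k\binom kj a^jb^{k-j}F\bigl(js+(k-j)t\bigr).
\end{equation}
We omit the superscript when $f$ is understood, and write $d_k[G]$ for the same sum with an arbitrary function $G$ in place of $F$. The arguments $js+(k-j)t$ are the \emph{nodes of level $k$}. The quantity $d_k$ tends to zero when one of $x,y$ tends to $1$ with the other fixed, and also when both tend to $1$. For $f(u)=c(u^\alpha-1)$ we have
\begin{equation}
\label{eq:M}
d_k=c(M_\alpha^k-1),\qquad M_\alpha\coloneqq ax^\alpha+by^\alpha.
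\end{equation}

The next lemma collects what convexity alone says about $d_k$.

\begin{lemma}
\label{lem:basic}
Let $f$ be a generator and $k\geq1$.
\begin{enumerate}
\item The function $d_k$ is locally Lipschitz, nonincreasing in $x$ and nondecreasing in $y$.
\item If $f$ is definite, then $d_k>0$, and $\partial_xd_k<0<\partial_yd_k$ wherever $F$ is differentiable at all nodes of level $k$.
\item If $f$ is nontrivial but not definite and $l>k$, there are coin pairs with $d_k=0<d_l$ for which $d_l$ and $|p-q|$ are both arbitrarily small.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Normalize $f$. Since $f$ is locally Lipschitz, so is $d_k$. Fix a coin pair at which $F$ is differentiable at all nodes of level $k$; almost every pair has this property. We have $d_k=\mathbb Ef(X_1\cdots X_k)$, where the $X_i$ are independent and equal $x,y$ with probabilities $a,b$. Let $\varphi(u)\coloneqq\mathbb Ef(uX_2\cdots X_k)$, a convex function. Differentiating one factor at a time gives
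\[
\partial_xd_k=ka\left(\varphi'(x)-\frac{\varphi(y)-\varphi(x)}{y-x}\right)\leq0,\qquad
\partial_yd_k=kb\left(\varphi'(y)-\frac{\varphi(y)-\varphi(x)}{y-x}\right)\geq0.
\]
This proves 1). If either derivative vanishes, then $\varphi$ is affine on $[x,y]$. Hence $f$ is affine between consecutive points $x^jy^{k-j}$. Being differentiable at these points, it is affine on $[x^k,y^k]$. The same conclusion holds at any coin pair with $d_k=0$. This proves 2).

For 3), the zero set of $f$ is a proper subinterval of $(0,\infty)$ with $1$ in its interior. By duality we may assume that its right endpoint $R$ is finite. Choose $y$ with $y^k<R<y^l$ and let $x\to1$.
\end{IEEEproof}

\section{Functional Equations from Two Sample Sizes}
\label{sec:equations}
In this section we turn a relation between two sample sizes into equations that no longer involve the composition rule. The main tool is a family of coins that rarely land heads. To first order, these coins recover the generator. To second order, they give a doubling equation for it.

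For $u\in(0,\infty)\setminus\{1\}$ and small $\epsilon>0$, define the \emph{rare pair}
\[
z_{u,\epsilon}\coloneqq(\Ber(\epsilon u),\Ber(\epsilon))\in\Omega_\delta.
\]
Its likelihood ratios are $u$ and $u_\epsilon=1+\epsilon(1-u)/(1-\epsilon)$, so
\begin{equation}
\label{eq:rare}
d_k^f(z_{u,\epsilon})=\sum_{j=0}^k\binom kj\epsilon^j(1-\epsilon)^{k-j}f\bigl(u^ju_\epsilon^{k-j}\bigr)=k\epsilon f^\sharp(u)+o(\epsilon).
\end{equation}
Here, in terms of the one-sided derivatives of $f$,
\[
f^\sharp(u)\coloneqq\begin{cases}f(u)-f'_+(1)(u-1),&u<1,\\ f(u)-f'_-(1)(u-1),&u>1.\end{cases}
\]
If $f$ is normalized, then $f^\sharp\geq f\geq0$.

\begin{lemma}
\label{lem:first}
Let $f,g$ be nontrivial generators and let $m,n\geq1$, possibly equal. Suppose that $d_n^g=\tau(d_m^f)$ on $\Omega_\delta$ for some function $\tau$. Then $g$ is equivalent to $cf$ for some $c>0$. Moreover, $\tau(v)/v\to cn/m$ as $v\downarrow0$, and we may take $\tau(0)=0$.
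\end{lemma}
\begin{IEEEproof}
Normalize $f$ and $g$. If $d_m^f$ vanishes somewhere, then $f$ is not definite, so $d_m^f=0$ near $(1,1)$. Letting $z\to(1,1)$ gives $\tau(0)=0$. Otherwise the value $\tau(0)$ is not used, and we set it to zero.

Choose $u_0$ with $f(u_0)>0$. By \eqref{eq:rare} and continuity, every small $v>0$ equals $d_m^f(z_{u_0,\epsilon})$ for some $\epsilon\asymp v$. Thus $\tau(v)/v\to cn/m$, where $c=g^\sharp(u_0)/f^\sharp(u_0)\geq0$. Applying \eqref{eq:rare} at an arbitrary $u$ now gives $g^\sharp=cf^\sharp$. So $h=g-cf$ equals $h'_+(1)(u-1)$ for $u<1$ and $h'_-(1)(u-1)$ for $u>1$. The first formula gives $h'_-(1)=h'_+(1)$, and hence $h$ is a multiple of $u-1$. Finally, $c\neq0$ because $g$ is nontrivial.
\end{IEEEproof}

It is therefore enough to study a single generator. Until the end of Section~\ref{sec:main}, we fix positive integers $m\neq n$ and $\delta\in(0,1]$.

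\begin{definition}[Consistency]
A nontrivial normalized generator $f$ is \emph{consistent} if $d_n=\tau(d_m)$ on $\Omega_\delta$ for some function $\tau$.
\end{definition}

The dual of a consistent generator is consistent. Consistency makes $d_n$ constant on the level sets of $d_m$, which has the following infinitesimal form.

\begin{lemma}
\label{lem:jac}
A consistent generator is definite. At every point of $\Omega_\delta$ where $F$ is differentiable at all nodes of levels $m$ and $n$, it satisfies
\begin{equation}
\label{eq:J}
J[F]\coloneqq\partial_sd_m\,\partial_td_n-\partial_td_m\,\partial_sd_n=0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:first}, $\tau(0)=0$ and $\tau(v)>0$ for small $v>0$. This excludes the coin pairs of Lemma~\ref{lem:basic}.3 with $\{k,l\}=\{m,n\}$, so $f$ is definite.

At a point $(s,t)$ as in the statement, $d_m$ and $d_n$ are differentiable and $\partial_td_m>0$. Let $\lambda=-\partial_sd_m/\partial_td_m$. By the intermediate value theorem, the level set of $d_m$ through $(s,t)$ contains points $(s+\eta,t+\lambda\eta+o(\eta))$ as $\eta\to0$. Since $d_n$ is constant on this set, $\partial_sd_n+\lambda\partial_td_n=0$.
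\end{IEEEproof}

Equation~\eqref{eq:J} can be solved for the value of $F'$ at one node. The remaining nodes can be moved while this node is held fixed, so regularity at typical points spreads to all points. We carry out this argument in Appendix~\ref{app:smooth}.

\begin{theorem}
\label{thm:smooth}
Every consistent generator is infinitely differentiable on $(0,\infty)$.
\end{theorem}

In particular, $f'(1)=0$, and we can expand \eqref{eq:rare} one order further.

\begin{theorem}[Doubling equation]
\label{thm:doubling}
If $f$ is consistent, there is $\gamma\in\mathbb R$ such that, for all $u>0$,
\begin{equation}
\label{eq:doubling}
\mathcal Bf(u)\coloneqq f(u^2)-2f(u)+2u(1-u)f'(u)+f''(1)(1-u)^2=\gamma f(u)^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Up to $O(\epsilon^3)$, the terms $j=0,1,2$ of \eqref{eq:rare} are
\[
\frac{k^2\epsilon^2}2f''(1)(1-u)^2,\qquad
k\epsilon f(u)+k(k-1)\epsilon^2\bigl(u(1-u)f'(u)-f(u)\bigr),\qquad
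\binom k2\epsilon^2f(u^2).
\]
Therefore
\begin{equation}
\label{eq:second}
\frac{d_k(z_{u,\epsilon})}k=\epsilon f(u)+\frac{\epsilon^2}2\Bigl(f''(1)(1-u)^2+(k-1)\mathcal Bf(u)\Bigr)+O(\epsilon^3).
\end{equation}
If $f(u_0)>0$, the smooth map $\epsilon\mapsto d_m(z_{u_0,\epsilon})$ is invertible near $0$. Hence $\tau(v)=(n/m)v+\kappa v^2+O(v^3)$ for small $v\geq0$ and some $\kappa\in\mathbb R$. For every $u\neq1$ it follows that
\[
\frac{d_n(z_{u,\epsilon})}n-\frac{d_m(z_{u,\epsilon})}m=\frac{\kappa m^2}n\epsilon^2f(u)^2+O(\epsilon^3).
\]
By \eqref{eq:second}, the left side is $\frac12(n-m)\epsilon^2\mathcal Bf(u)+O(\epsilon^3)$. This gives \eqref{eq:doubling}, which is trivial at $u=1$.
\end{IEEEproof}

\section{Analytic Continuation of the Generator}
\label{sec:analytic}
We now continue $F$ to the complex plane. The gain is that the weights $a,b$ in \eqref{eq:dk} are periodic in $t$ with period $2\pi i$, while the nodes are not. Thus the line $t=2\pi i$ behaves like a second family of rare pairs, on which the Jacobian equation compares two different translates of $F$.

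Write $\sigma=f''(1)$. In logarithmic coordinates, \eqref{eq:doubling} reads
\begin{equation}
\label{eq:E}
F(2s)=2F(s)+2(e^s-1)F'(s)-\sigma(e^s-1)^2+\gamma F(s)^2.
\end{equation}
Let $\sum_{k\geq2}F_ks^k$ be the Taylor series of $F$ at $0$, so that $\sigma=2F_2$. Comparing coefficients gives
\begin{equation}
\label{eq:rec}
(2^k-2-2k)F_k=2\sum_{j=2}^{k-1}\frac{jF_j}{(k+1-j)!}-\sigma\frac{2^k-2}{k!}+\gamma\sum_{j=2}^{k-2}F_jF_{k-j}.
\end{equation}
The factor on the left is positive for $k\geq4$, so the series is determined by $F_2$, $F_3$ and $\gamma$. Its convergence follows from the growth of this factor. To show that it represents $F$, we use the Jacobian equation again. Both steps are in Appendix~\ref{app:entire}.

\begin{theorem}
\label{thm:entire}
If $f$ is consistent, then $F$ extends to an entire function with $|F(s)|\leq Ce^{C|s|}$ for some $C$. Moreover, \eqref{eq:J} holds for all $s,t\in\mathbb C$ with $e^s\neq e^t$.
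\end{theorem}

\begin{theorem}
\label{thm:finite}
Every consistent generator is equivalent to
\begin{equation}
\label{eq:finite}
Au\log u-B\log u+\sum_{\lambda\in S}c_\lambda(u^\lambda-1),
\end{equation}
where $A,B\in\mathbb R$, the set $S\subset\mathbb R\setminus\{0,1\}$ is finite, and the $c_\lambda$ are real and nonzero.
\end{theorem}
\begin{IEEEproof}
Let $\omega=2\pi i$, $t=\omega+\eta$ and $e^s\neq1$. Then $a=1-b=\eta/(1-e^s)+O(\eta^2)$, so \eqref{eq:dk} gives
\[
d_k=F(k\omega)+k\eta V_k(s)+O(\eta^2),\qquad
V_k(s)\coloneqq F'(k\omega)+\frac{F(s+(k-1)\omega)-F(k\omega)}{1-e^s}.
\]
This expansion is holomorphic in $(s,\eta)$ and can be differentiated. Hence
\[
0=J[F]=mn\,\eta\,(V_m'V_n-V_mV_n')+O(\eta^2).
\]
Neither $V_m$ nor $V_n$ vanishes identically, since otherwise $F$ would be a combination of $1$ and $e^s$, and $f$ would be affine. Thus $V_n=\kappa V_m$ for some $\kappa\in\mathbb C\setminus\{0\}$. Multiply by $1-e^s$ and apply $\partial_s^2-\partial_s$, which annihilates $1$ and $e^s$. For $U\coloneqq F''-F'$ we obtain
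\[
U\bigl(s+(n-m)\omega\bigr)=\kappa U(s),\qquad s\in\mathbb C.
\]
Choose $\beta\in\mathbb C$ with $e^{\beta(n-m)\omega}=\kappa$. Then $e^{-\beta s}U(s)=L(e^{s/(n-m)})$ for a function $L$ holomorphic on $\mathbb C\setminus\{0\}$. By Theorem~\ref{thm:entire} and Cauchy's estimates, $U$ has exponential type. So $L$ grows at most polynomially at $0$ and at $\infty$, and is a Laurent polynomial.

Consequently, $U$ is a nonzero finite combination of functions $e^{\lambda s}$ whose exponents all have the same imaginary part. Since $U$ is real on $\mathbb R$, the set of exponents is closed under conjugation. The exponents, and then the coefficients, are therefore real. Integrating $u^2f''(u)=U(\log u)$ twice gives \eqref{eq:finite}.
\end{IEEEproof}

\section{Characterization of Tensorizable $f$-divergences from Coin Flips}
\label{sec:main}
It remains to decide which of the sums \eqref{eq:finite} are consistent. The doubling equation separates the logarithmic terms from the powers, and large likelihood ratios show that two powers cannot coexist. We state the result in a form that allows a different divergence at each sample size.

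\begin{theorem}
\label{thm:main}
Let $f$ and $g$ be nontrivial generators, let $m\neq n$ be positive integers and let $\delta\in(0,1]$. The following are equivalent.
\begin{enumerate}
\item There is a function $\tau$ such that
\[
D_g\bigl(\Ber(p)^{\otimes n}\Vert\Ber(q)^{\otimes n}\bigr)=\tau\Bigl(D_f\bigl(\Ber(p)^{\otimes m}\Vert\Ber(q)^{\otimes m}\bigr)\Bigr)
\]
for all $p,q\in(0,1)$ with $0<|p-q|<\delta$.
\item $D_g$ is a positive multiple of $D_f$, and $f$ is equivalent either to $Au\log u-B\log u$ with $A,B\geq0$ or to $c(u^\alpha-1)$ with $c\alpha(\alpha-1)>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Statement 2) implies 1) because either $d_k=kd_1$ or \eqref{eq:M} holds. Assume 1). By Lemma~\ref{lem:first}, $D_g$ is a positive multiple of $D_f$, and we may assume that $g=f$ is consistent. Let $\gamma$ be as in Theorem~\ref{thm:doubling}.

Suppose that $\gamma=0$. The linear operator $\mathcal B$ annihilates $u\log u-u+1$ and $u-1-\log u$. Their coefficients $(F_2,F_3)$ are $(\frac12,\frac13)$ and $(\frac12,\frac16)$, so some linear combination of them has the same $F_2$ and $F_3$ as $f$. By \eqref{eq:rec} and Theorem~\ref{thm:entire}, this combination equals $f$. Its coefficients $A,B$ satisfy $Au+B=u^2f''(u)\geq0$ for all $u>0$, so they are nonnegative.

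Suppose that $\gamma\neq0$, and insert the expression from Theorem~\ref{thm:finite} into \eqref{eq:doubling}. The only term containing $\log^2u$ is $\gamma(Au-B)^2\log^2u$. The functions $u^\lambda\log^ju$ are linearly independent, so $A=B=0$. Hence $S$ is nonempty and
\[
d_k=\sum_{\lambda\in S}c_\lambda(M_\lambda^k-1).
\]
We must show that $S$ has one element. Duality replaces $S$ by $1-S$, so it suffices to treat the cases $\max S>1$ and $S\subset(0,1)$. Let $\alpha=\max S$.

\emph{Case $\alpha>1$.} We first identify $\tau$. For $\theta>0$, put $x=1-\theta y^{1-\alpha}$ and let $y\to\infty$. These pairs eventually lie in $\Omega_\delta$ by \eqref{eq:tv}. We have $ax^\lambda\to1$ and $by^\lambda\sim\theta y^{\lambda-\alpha}$, so
\[
d_k\longrightarrow c_\alpha\bigl((1+\theta)^k-1\bigr),
\]
locally uniformly in $\theta$. In particular, $c_\alpha>0$. Given $v>0$, the intermediate value theorem provides $\theta(y)\to(1+v/c_\alpha)^{1/m}-1$ with $d_m=v$ for all large $y$. It follows that $\tau(v)=c_\alpha((1+v/c_\alpha)^{n/m}-1)$. Define
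\[
R_k\coloneqq M_\alpha^{-k}\sum_{\lambda\in S\setminus\{\alpha\}}\frac{c_\lambda}{c_\alpha}(M_\lambda^k-1).
\]
Then $1+d_k/c_\alpha=M_\alpha^k(1+R_k)$, and consistency becomes
\begin{equation}
\label{eq:R}
\frac1m\log(1+R_m)=\frac1n\log(1+R_n)\qquad\text{on }\Omega_\delta.
\end{equation}

Assume that $S$ has a second largest element $\beta$. Fix $x\in(1-\delta,1)$ and let $y\to\infty$. Then $M_\lambda\sim(1-x)y^{\lambda-1}$ for $\lambda>1$, and $M_\lambda\to x^\lambda$ for $\lambda<1$. If $\beta>1$, this gives $|R_k|\asymp y^{-k(\alpha-\beta)}$. If $\beta<1$, choose $x$ so that $\sum_{\lambda\neq\alpha}c_\lambda(x^{k\lambda}-1)\neq0$ for $k=m,n$. This is possible because both sums are nonzero analytic functions of $x$. Then $|R_k|\asymp y^{-k(\alpha-1)}$ for $k=m,n$. In either case the two sides of \eqref{eq:R} tend to zero at different rates, a contradiction.

\emph{Case $S\subset(0,1)$.} Fix $x\in(1-\delta,1)$ and let $y\to\infty$. For $\lambda\in(0,1)$, direct differentiation gives
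\[
M_\lambda\to x^\lambda,\qquad\partial_xM_\lambda\to\lambda x^{\lambda-1},\qquad\partial_yM_\lambda\sim(\lambda-1)(1-x)y^{\lambda-2}.
\]
Therefore
\[
\frac{\partial_xd_k}k\to\sum_{\lambda\in S}\lambda c_\lambda x^{k\lambda-1},\qquad
\frac{y^{2-\alpha}\partial_yd_k}k\to c_\alpha(\alpha-1)(1-x)x^{(k-1)\alpha}.
\]
In this limit, \eqref{eq:J} yields
\[
\sum_{\lambda\in S}\lambda c_\lambda x^{m\lambda+n\alpha}=\sum_{\lambda\in S}\lambda c_\lambda x^{n\lambda+m\alpha},\qquad 1-\delta<x<1.
\]
The smallest exponents on the two sides must agree. Thus $(m-n)(\min S-\alpha)=0$ and $S=\{\alpha\}$.

In both cases $f$ is equivalent to $c(u^\alpha-1)$, and convexity gives $c\alpha(\alpha-1)>0$.
\end{IEEEproof}

If $D_f$ satisfies \eqref{eq:tensor}, then 1) holds with $g=f$, $(m,n)=(1,2)$ and $\tau(v)=\tau_f(v,v)$. So Theorem~\ref{thm:main} contains the characterization in \cite{CCY}. It also shows that a failure of tensorization always changes some ranking.

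\begin{corollary}
\label{cor:reversal}
Suppose that $D_f$ is not tensorizable. For all positive integers $m\neq n$ and all $\delta\in(0,1]$, there are $z,z'\in\Omega_\delta$ with $d_m(z)<d_m(z')$ and $d_n(z)>d_n(z')$.
\end{corollary}
\begin{IEEEproof}
The generator is nontrivial and is not one of those in Theorem~\ref{thm:main}. Hence there are $z,z'\in\Omega_\delta$ with $d_m(z)=d_m(z')$ and $d_n(z)>d_n(z')$. If $f$ is definite, move both coordinates of $z$ slightly toward $1$. By Lemma~\ref{lem:basic}, this strictly decreases $d_m(z)$ and preserves the second inequality. If $f$ is not definite, assume by symmetry that $m<n$. Take $z$ with $d_m(z)=0<d_n(z)$ from Lemma~\ref{lem:basic}.3, and take $z'=z_{u,\epsilon}$ with $f^\sharp(u)>0$ and $\epsilon$ small.
\end{IEEEproof}

\begin{remark}
Three natural further weakenings of the hypothesis fail. If $m=n$, statement 1) holds for every $g=f$. On the one-parameter family $p=1-q$, it holds for every definite $g=f$, because $d_m$ is then strictly increasing in $|p-q|$. Finally, coins with $p,q$ in a compact subset of $(0,1)$ involve $f$ only on a compact interval, so they cannot determine it.
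\end{remark}

\section{Characterization of Tensorization up to Constants}
\label{sec:approx}
We now replace the identity \eqref{eq:tensor} by a two-sided estimate that is uniform in the number of factors. The answer depends on how fast the divergence grows with the sample size. We show that the growth must be bounded, linear or exponential. In the first two regimes the divergence is determined up to comparability. In the third, the constant disappears when we take $n$th roots, and an exact formula is forced.

\begin{definition}
An $f$-divergence \emph{tensorizes up to constants} if there are functions $\tau_n$ and a constant $K$ such that
\[
K^{-1}\tau_n(v_1,\dots,v_n)\leq D_f(P_1\otimes\cdots\otimes P_n\Vert Q_1\otimes\cdots\otimes Q_n)\leq K\tau_n(v_1,\dots,v_n)
\]
for all $n\geq1$ and all pairs with $v_i\coloneqq D_f(P_i\Vert Q_i)<\infty$.
\end{definition}

\begin{theorem}
\label{thm:approx}
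For a nontrivial generator $f$, the following are equivalent.
\begin{enumerate}
\item $D_f$ tensorizes up to constants.
\item There is $K\geq1$ such that, for all $n\geq1$ and all coin pairs $z,z'$,
\begin{equation}
\label{eq:approx}
d_1(z)=d_1(z')\quad\Longrightarrow\quad d_n(z)\leq Kd_n(z').
\end{equation}
\item One of the following holds:
\begin{enumerate}
\item $D_f$ is comparable to the squared Hellinger distance;
\item $D_f$ is comparable to the KL, reverse KL or Jeffreys divergence;
\item $D_f=D_{\alpha,c}$ for some $\alpha\notin[0,1]$ and $c>0$.
\end{enumerate}
\end{enumerate}
In these three cases one may take, respectively,
\[
\tau_n=\min\Bigl\{1,\sum_{i}v_i\Bigr\},\qquad\tau_n=\sum_{i}v_i,\qquad\tau_n=c\prod_{i}\Bigl(1+\frac{v_i}c\Bigr)-c.
\]
\end{theorem}

The proof is in Appendix~\ref{app:approx}. The Jensen-Shannon divergence and the triangular discrimination are comparable to $H^2$, so they tensorize up to constants, although Corollary~\ref{cor:reversal} applies to them. Total variation does not, in agreement with \cite{KonTV}. Case (c) cannot be enlarged to a comparability class. For every $\varepsilon>0$, the divergence $\chi^2+\varepsilon H^2$ is within a factor $1+\varepsilon$ of $\chi^2$, yet it does not tensorize up to constants.

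\section{Conclusion}
Exact tensorization of an $f$-divergence is decided by repeated flips of nearby coins at any two distinct sample sizes. Allowing a uniform constant factor adds exactly the divergences comparable to the squared Hellinger distance or to a nonnegative combination of the two KL divergences.

Our second characterization is qualitative: we do not determine the best comparability constants in terms of $K$. It also uses all sample sizes, and this cannot be reduced to two. For total variation, for instance, $d_1\leq d_2\leq2d_1$. It would be interesting to know whether a relative error close to zero at two sample sizes forces a divergence to be close to a tensorizable one.

\appendices

\section{Smoothness of Consistent Generators}
\label{app:smooth}
This appendix proves Theorem~\ref{thm:smooth}. The steps follow J\'arai's method \cite{Jarai}. We give them in full because \eqref{eq:J} is initially known only at points of differentiability.

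\begin{IEEEproof}\textbf{(Theorem~\ref{thm:smooth})}
We use only the conclusions of Lemma~\ref{lem:jac}, which are symmetric in $m$ and $n$. So assume that $m<n$. Use the coordinates $(w,t)$, where $w=s+(n-1)t$ is the node with $(k,j)=(n,1)$. The other nodes of levels $m$ and $n$ are the linear forms
\[
\ell(w,t)=jw+(k-jn)t,\qquad(k,j)\neq(n,1),
\]
and each has a nonzero coefficient of $t$. The value $F'(w)$ enters \eqref{eq:J} linearly, with coefficient
\[
nab^{n-1}\bigl((n-1)\partial_sd_m-\partial_td_m\bigr),
\]
where the derivatives refer to the coordinates $(s,t)$. By Lemma~\ref{lem:basic}.2, this coefficient is negative whenever $F$ is differentiable at the nodes of level $m$. Thus \eqref{eq:J} can be written as
\begin{equation}
\label{eq:solve}
F'(w)=\Phi\bigl(w,t,F(w),(F(\ell),F'(\ell))_\ell\bigr).
\end{equation}
Here $\ell$ runs over the other nodes, and $\Phi$ is a quotient of smooth functions whose denominator is nonzero whenever $F$ is differentiable at those nodes.

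Fix $w_0\in\mathbb R$, and let $T$ be the open set of $t$ for which $(w_0,t)$ belongs to $\Omega_\delta$. It is nonempty by \eqref{eq:tv}: take $s$ near $0$ if $w_0\geq0$, and $t$ near $0$ otherwise. Each $\ell(w_0,\cdot)$ is a nonconstant affine map. Hence we can choose $t\in T$ so that all the nodes $\ell(w_0,t)$ avoid any prescribed null set, or any prescribed meagre set.

\emph{Step 1: $F\in C^1$.} By convexity of $f$, the function $F$ is differentiable outside a countable set $N$, and the one-sided limits of $F'$ at any point are the one-sided derivatives of $F$. Choose $t$ so that the nodes $\ell(w_0,t)$ avoid $N$. Then \eqref{eq:solve} holds for all but countably many $w$ near $w_0$, and its right side has a two-sided limit as $w\to w_0$. So $F$ is differentiable at $w_0$. As $w_0$ is arbitrary and $f$ is convex, $F\in C^1$.

\emph{Step 2: $F''$ exists everywhere.} Since $f'$ is monotone, $F'$ is differentiable almost everywhere. Choose $t$ so that it is differentiable at the nodes $\ell(w_0,t)$. By \eqref{eq:solve}, it is differentiable at $w_0$. We can now differentiate \eqref{eq:solve} in $w$ throughout $\Omega_\delta$, obtaining
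\begin{equation}
\label{eq:solve2}
F''(w)=\Phi_0(w,t)+\sum_\ell\Phi_\ell(w,t)F''(\ell(w,t)).
\end{equation}
The coefficients are smooth functions of $(w,t)$ and of the values of $F$ and $F'$ at the nodes. They are therefore of class $C^{r-1}$ whenever $F\in C^r$.

\emph{Step 3: $F\in C^2$.} The function $F''$ is a pointwise limit of continuous functions, so by Baire's theorem it is continuous outside a meagre set. Choose $t$ so that the nodes $\ell(w_0,t)$ avoid this set. By \eqref{eq:solve2}, $F''$ is continuous at $w_0$.

\emph{Step 4: induction.} Suppose that $F\in C^r$ with $r\geq2$. For $w$ near $w_0$, integrate \eqref{eq:solve2} against a smooth function of $t$ with compact support in $T$ and integral one. In the term indexed by $\ell$, take $\ell(w,t)$ as the variable of integration. The variable $w$ then appears only in a compactly supported factor of class $C^{r-1}$. Thus $F''\in C^{r-1}$ near $w_0$, and $F\in C^{r+1}$.
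\end{IEEEproof}

\section{Convergence of the Taylor Series and Unique Continuation}
\label{app:entire}
This appendix proves Theorem~\ref{thm:entire}. Throughout, $f$ is consistent. We first sum the Taylor series of $F$, and then show that the remainder cannot vanish to infinite order without vanishing identically.

\begin{lemma}
\label{lem:G}
The series $G(s)=\sum_{k\geq2}F_ks^k$ defines an entire solution of \eqref{eq:E} with $|G(s)|\leq Ce^{C|s|}$ for some $C$.
\end{lemma}
\begin{IEEEproof}
Choose $k_0\geq4$ so that $2k+|\sigma|+|\gamma|k\leq2^k-2-2k$ for all $k\geq k_0$. Choose $R\geq1$ with $|F_k|\leq R^k$ for $k<k_0$. If $|F_j|\leq R^j$ for all $j<k$, the right side of \eqref{eq:rec} has modulus at most $(2k+|\sigma|+|\gamma|k)R^k$. By induction, $|F_k|\leq R^k$ for all $k$. So $G$ is holomorphic near $0$ and solves \eqref{eq:E} there. That equation extends $G$ from any disc centered at $0$ to the disc of twice the radius. Hence $G$ is entire.

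Let $N(r)=(6+4|\sigma|+|\gamma|)\max\{e^r,\max_{|s|\leq r}|G(s)|\}$. By Cauchy's estimate, $|G'|$ on $|s|\leq r$ is bounded by the maximum of $|G|$ on $|s|\leq r+1$. So \eqref{eq:E} gives $N(2r)\leq N(r+1)^2$. Induction yields $N(2+2^j)\leq N(3)^{2^j}$ for $j\geq0$, and the growth bound follows.
\end{IEEEproof}

Call a function \emph{flat} if it is $O(|r|^k)$ as $r\to0$ for every $k$. We use the following observation twice.

\begin{lemma}
\label{lem:flat}
Let $W\geq0$ be flat. If $W(r)\leq CW(\theta r)$ for all small $r>0$, with $\theta\in(0,1)$, then $W(r)=0$ for all small $r>0$.
\end{lemma}
\begin{IEEEproof}
Choose $k$ with $C\theta^k<1$. Then $W(r)\leq C^jW(\theta^jr)=O((C\theta^k)^j)\to0$ as $j\to\infty$.
\end{IEEEproof}

\begin{lemma}
\label{lem:sigma}
We have $\sigma>0$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\sigma=0$. Since $f''\geq0$, also $f'''(1)=0$. Thus $F_2=F_3=0$, and \eqref{eq:rec} shows that $F$ is flat. Let $W(r)=F(r)+F(-r)$, which is positive for $r>0$ because $f$ is definite. On the line $s=-t$, the weights $a,b$ tend to $\frac12$ as $t\to0$. As $F$ is nonnegative and monotone on each half-line, $d_k\asymp W(kt)$ there for small $t$. By Lemma~\ref{lem:first}, $d_n/d_m\to n/m$. Hence $W(nt)\asymp W(mt)$, contradicting Lemma~\ref{lem:flat}.
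\end{IEEEproof}

\begin{IEEEproof}\textbf{(Theorem~\ref{thm:entire})}
The expression $(e^t-e^s)^{m+n+2}J[F]$ is a polynomial in $e^s$, $e^t$ and the values of $F$ and $F'$ at the nodes. It is smooth on $\mathbb R^2$ and vanishes on the quadrant $s<0<t$ near the origin, so its Taylor series at the origin is zero. The same expression formed with $G$ is entire and has the same Taylor series. Therefore $J[G]=0$ for all complex $s,t$ with $e^s\neq e^t$.

It remains to show that $h\coloneqq F-G$ vanishes on $\mathbb R$. Since $F$ and $G$ both solve \eqref{eq:E}, it suffices to show this near $0$. The function
\[
W(r)\coloneqq\max_{|u|\leq r}|h'(u)|
\]
is flat, and $|h(u)|\leq|u|W(|u|)$. The rest of the argument uses only $J[F]=J[G]=0$ and $\sigma>0$, so we may assume that $m<n$. Writing $\wedge$ for the determinant of two gradients in $(s,t)$, we have
\begin{equation}
\label{eq:diff}
0=J[F]-J[G]=\nabla d_m[h]\wedge\nabla d_n[F]+\nabla d_m[G]\wedge\nabla d_n[h].
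\end{equation}

Evaluate this at $(s,t)=(-r/(2n),r/n)$ for small $r>0$. The node $nt$ equals $r$, and all other nodes lie in $[-\theta_0r,\theta_0r]$, where $\theta_0=1-1/n$. The weights $a,b$ are bounded away from zero, and their gradients are $O(1/r)$. Both $F(s)$ and $G(s)$ differ from $\frac\sigma2(e^s-1)^2$ by a smooth function that is $O(s^3)$, and such a function contributes $O(r^2)$ to $\nabla d_k$. For the generator $(u-1)^2$ we have $d_k=(1+(1-x)(y-1))^k-1$. Hence
\[
\nabla d_k[F]=-\tfrac12k\sigma\,(t,s)+O(r^2),\qquad\nabla d_k[G]=-\tfrac12k\sigma\,(t,s)+O(r^2).
\]
These gradients are $O(r)$, and $|\partial_sd_m[G]|\asymp r$ by Lemma~\ref{lem:sigma}. With $E(r)=W(\theta_0r)+|h(r)|/r$, formula \eqref{eq:dk} gives
\[
\nabla d_m[h]=O(E(r)),\qquad\partial_sd_n[h]=O(E(r)),\qquad\partial_td_n[h]=nb^nh'(r)+O(E(r)).
\]
Substituting into \eqref{eq:diff} shows that $h'(r)=O(E(r))$. The same argument at $(s,t)=(-r/n,r/(2n))$ isolates the node $ns=-r$. Thus there is a constant $C$ such that, for all small $r>0$,
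\[
|h'(\pm r)|\leq C\bigl(W(\theta_0r)+|h(\pm r)|/r\bigr).
\]

Choose $\theta\in[\theta_0,1)$ with $C(1-\theta)\leq\frac12$. Integrating $h'$ gives $|h(\pm r)|/r\leq W(\theta r)+(1-\theta)W(r)$. Hence $|h'(\pm r)|\leq2CW(\theta r)+\frac12W(r)$. The right side is nondecreasing in $r$, so it also bounds $W(r)$. We conclude that $W(r)\leq4CW(\theta r)$, and Lemma~\ref{lem:flat} gives $h=0$ near $0$.
\end{IEEEproof}

\section{Proof of the Classification up to Constants}
\label{app:approx}
This appendix proves Theorem~\ref{thm:approx}. We first record that comparability can be checked on coins. This is an instance of the reduction to binary alphabets of Harremo\"es and Vajda \cite{HV}, and it has a short direct proof.

\begin{lemma}
\label{lem:transfer}
Let $f,g$ be generators and $C>0$. If $d_1^f\leq Cd_1^g$ on all coin pairs, then $D_f\leq CD_g$ on all pairs of probability measures.
\end{lemma}
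\begin{IEEEproof}
For $h=Cg-f$, the hypothesis says that $h(x)/(x-1)\leq h(y)/(y-1)$ whenever $x<1<y$. Choose $E$ between the supremum of the left side and the infimum of the right side. Then $f(u)+E(u-1)\leq Cg(u)$ for all $u>0$.
\end{IEEEproof}

In Lemmas~\ref{lem:bounded}--\ref{lem:exp}, $f$ is a nontrivial normalized generator satisfying \eqref{eq:approx}. It is definite: otherwise Lemma~\ref{lem:basic}.3 gives a pair with $d_1=0<d_2$, while $d_1=d_2=0$ near $(1,1)$. As in \cite{KonHom}, we describe the two tails of $f$ by
\[
\phi_+(t)\coloneqq e^{-t}f(e^t),\qquad\phi_-(t)\coloneqq f(e^{-t}),\qquad t\geq0.
\]
These functions are nondecreasing, vanish at $0$, and are exchanged by duality. If $L_n$ is the log-likelihood ratio of $P^{\otimes n}$ to $Q^{\otimes n}$, with positive and negative parts $L_n^\pm$, then
\begin{equation}
\label{eq:tails}
d_n=\mathbb E_P\,\phi_+(L_n^+)+\mathbb E_Q\,\phi_-(L_n^-).
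\end{equation}

\subsection{Bounded Tails}
\begin{lemma}
\label{lem:bounded}
If $\phi_+$ and $\phi_-$ are bounded, then $D_f$ is comparable to $H^2$.
\end{lemma}
\begin{IEEEproof}
For a coin pair, let $\eta=H^2(P,Q)$ and $\eta_n=H^2(P^{\otimes n},Q^{\otimes n})=1-(1-\eta)^n$. Since $f(u)\leq C(1+u)$, for each $\varepsilon>0$ there is $C_\varepsilon$ with $f(u)\leq\varepsilon+\frac12C_\varepsilon(\sqrt u-1)^2$. So $d_n\leq\varepsilon+C_\varepsilon\eta_n$. In the other direction, the indicator of $\{L_n<0\}$ defines a coin pair whose biases differ by the total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$, which is at least $\eta_n$. Data processing, \eqref{eq:tv} and Lemma~\ref{lem:basic} give $d_n\geq d_1(1-\eta_n,1+\eta_n)$. Consequently, along any sequence of coin pairs and sample sizes,
\begin{equation}
\label{eq:iff}
d_n\to0\quad\Longleftrightarrow\quad\eta_n\to0.
\end{equation}

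Suppose that $d_1(z_j)/\eta(z_j)$ tends to $0$ or to $\infty$. The numerator and the denominator are bounded, so one of them tends to zero, and by \eqref{eq:iff} both do. Fix $u$ with $f(u)>0$. By \eqref{eq:rare}, $d_1(z_{u,\epsilon})\asymp\epsilon\asymp\eta(z_{u,\epsilon})$ for small $\epsilon$. For large $j$ we can therefore choose a rare pair $z_j'$ with $d_1(z_j')=d_1(z_j)\asymp\eta(z_j')$. Then $\eta(z_j')/\eta(z_j)$ tends to $0$ or to $\infty$. Let $n_j=\lceil1/\max\{\eta(z_j),\eta(z_j')\}\rceil$. Along one of the two sequences $\eta_{n_j}\to0$, and along the other $\eta_{n_j}\geq1-1/e$ eventually. By \eqref{eq:iff}, this contradicts \eqref{eq:approx}. Hence $d_1\asymp\eta$, and Lemma~\ref{lem:transfer} applies.
\end{IEEEproof}

\subsection{Unbounded Tails}
\begin{lemma}
\label{lem:dichotomy}
If $\phi_+$ is unbounded, then either $d_n\asymp nd_1$ uniformly over $n$ and all coin pairs, or $f(u)\asymp u^\alpha$ as $u\to\infty$ for some $\alpha>1$.
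\end{lemma}
\begin{IEEEproof}
Write $\phi=\phi_+$ and, for large $t$, put $\rho_j(t)=\phi(jt)/\phi(t)^j$. For a coin pair $(x,e^t)$, let $\pi=be^t\geq1-x$ be the $P$-probability of the ratio $e^t$. Then $d_1=af(x)+\pi\phi(t)$. In particular, for large $t$,
\begin{equation}
\label{eq:test}
d_1(\tfrac12,e^t)\leq2\phi(t),\qquad d_k(\tfrac12,e^t)\geq2^{-k}\phi(kt).
\end{equation}

Fix a coin pair $z$ and let $v=d_1(z)>0$. By \eqref{eq:test} and continuity, for large $t$ there is a pair $\zeta_t=(x_t,e^t)$ with $d_1(\zeta_t)=v$. Since $1-x_t\leq\pi\leq v/\phi(t)$, we have
\begin{equation}
\label{eq:zeta}
x_t\to1,\qquad\pi\to0,\qquad\pi\phi(t)\to v.
\end{equation}
Group the outcomes of $k$ flips by the number $j$ of occurrences of the ratio $e^t$. The term $j=0$ is at most $f(x_t^k)$, which tends to zero. So, as $t\to\infty$ with $k$ fixed,
\begin{equation}
\label{eq:far}
d_k(\zeta_t)=o(1)+\sum_{j=1}^k\binom kj\bigl(v^j+o(1)\bigr)\frac{\phi(jt+(k-j)\log x_t)}{\phi(t)^j}.
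\end{equation}
By \eqref{eq:approx}, the left side lies between $d_k(z)/K$ and $Kd_k(z)$. The term $j=k$ shows that each $\rho_k$ is bounded as $t\to\infty$. Monotonicity of $\phi$ then gives, for every coin pair $z$,
\begin{equation}
\label{eq:upper}
d_k(z)\leq K\liminf_{t\to\infty}\sum_{j=1}^k\binom kjd_1(z)^j\rho_j(t).
\end{equation}

Suppose first that $\liminf\rho_2=0$. Then \eqref{eq:upper} gives $d_2\leq2Kd_1$, and \eqref{eq:test} gives $\phi(2t)\leq16K\phi(t)$ for large $t$. Hence $\rho_j\to0$ for every $j\geq2$, and \eqref{eq:upper} becomes $d_k\leq Kkd_1$. For a lower bound, keep the term $j=1$ in \eqref{eq:far}. Its numerator is eventually at least $\phi(t/2)\geq\phi(t)/(16K)$. Thus $d_k\geq kd_1/(16K^2)$, and the first alternative holds.

Suppose now that $\liminf\rho_2>0$, so that $\phi(2t)\asymp\phi(t)^2$ for large $t$. We claim that $\liminf\rho_3>0$. Otherwise \eqref{eq:upper} gives $d_3\leq C(d_1+d_1^2)$, and \eqref{eq:test} gives $\phi(3t)=O(\phi(t)^2)=O(\phi(2t))$. Using this twice yields $\phi(2t)\leq\phi(9t/4)=O(\phi(t))$, so $\rho_2\to0$, a contradiction.

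Therefore $\psi=\log\phi$ satisfies $\psi(2t)=2\psi(t)+O(1)$ and $\psi(3t)=3\psi(t)+O(1)$ for large $t$. We apply Hyers' telescoping argument \cite{Hyers}. By the first relation, $\Lambda(t)=\lim_j2^{-j}\psi(2^jt)$ exists for every $t>0$, and $\Lambda-\psi$ is bounded for large $t$. The function $\Lambda$ is nondecreasing, with $\Lambda(2t)=2\Lambda(t)$ and $\Lambda(3t)=3\Lambda(t)$. The numbers $2^i3^j$ with $i,j\in\mathbb Z$ are dense in $(0,\infty)$, so $\Lambda(t)=\Lambda(1)t$. Since $\phi$ is unbounded, $\Lambda(1)>0$. The second alternative holds with $\alpha=1+\Lambda(1)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:linear}
If $d_n\asymp nd_1$ uniformly over $n$ and all coin pairs, then $D_f$ is comparable to the KL, reverse KL or Jeffreys divergence.
\end{lemma}
\begin{IEEEproof}
For a coin pair, let $I_+=\KL(P\Vert Q)$ and $I_-=\KL(Q\Vert P)$. By the law of large numbers, $L_n/n$ tends in probability to $I_+$ under $P$ and to $-I_-$ under $Q$. So \eqref{eq:tails} gives, for large $n$,
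\begin{equation}
\label{eq:lln1}
d_n\geq\tfrac12\phi_+(nI_+/2)+\tfrac12\phi_-(nI_-/2).
\end{equation}
Applied to one fixed pair, this shows that $\phi_\pm(t)\leq C(1+t)$. For each pair we also have $|L_n|=O(n)$, and hence
\begin{equation}
\label{eq:lln2}
d_n\leq\phi_+(2nI_+)+\phi_-(2nI_-)+o(n).
\end{equation}

The ratios $\phi_\pm(t)/t$ may oscillate, so we average over dyadic scales. Let $\LIM$ be a Banach limit, that is, a positive shift-invariant linear functional on bounded sequences that extends the ordinary limit. Put $A_\pm=\LIM_j2^{-j}\phi_\pm(2^j)\geq0$. Placing any $r>0$ between consecutive powers of two, and using monotonicity and shift invariance, we get
\[
\tfrac12A_\pm r\leq\LIM_j2^{-j}\phi_\pm(2^jr)\leq2A_\pm r.
\]
Together with \eqref{eq:lln1} and \eqref{eq:lln2}, this gives
\[
\tfrac18(A_+I_++A_-I_-)\leq\LIM_j2^{-j}d_{2^j}\leq4(A_+I_++A_-I_-).
\]
By hypothesis the middle term is comparable to $d_1$, uniformly over coin pairs. So $A_+$ and $A_-$ are not both zero, and Lemma~\ref{lem:transfer} completes the proof.
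\end{IEEEproof}

\begin{lemma}
\label{lem:exp}
Suppose that $1+f(u)\asymp u^\alpha+u^\beta$ on $(0,\infty)$, where $\alpha>1$ and $\beta\leq0$. Then $\beta=0$ and $D_f$ is a power divergence of order $\alpha$.
\end{lemma}
\begin{IEEEproof}
We have $1+d_n\asymp M_\alpha^n+M_\beta^n$, so $(1+d_n)^{1/n}\to\max\{M_\alpha,M_\beta\}$. By \eqref{eq:approx}, this limit depends only on $d_1$. Thus there is a function $\tau$ such that, on all coin pairs,
\begin{equation}
\label{eq:max}
\max\{M_\alpha,M_\beta\}-1=\tau(d_1).
\end{equation}
Let $f_\lambda(u)=u^\lambda-1-\lambda(u-1)$, so that $M_\lambda-1=d_1^{f_\lambda}$. If $\beta=0$, the left side of \eqref{eq:max} is $d_1^{f_\alpha}$, and Lemma~\ref{lem:first} with $m=n=1$ gives the conclusion.

Suppose that $\beta<0$. Evaluating \eqref{eq:max} on rare pairs, as in the proof of Lemma~\ref{lem:first}, shows that $\tau(v)/v$ has a limit $c$ as $v\downarrow0$ and that $\max\{f_\alpha,f_\beta\}=cf^\sharp$. Hence $c>0$ and $f^\sharp(u)=O((u-1)^2)$ near $1$. Since $f^\sharp(u)/|u-1|\to f'_+(1)-f'_-(1)$, the generator is differentiable at $1$, and $f^\sharp=f$. After rescaling, we may assume that $f=\max\{f_\alpha,f_\beta\}$.

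Fix a value $v$ of $d_1$, and consider the pairs $\zeta_t$ in \eqref{eq:zeta}. Since $f(u)=f_\alpha(u)$ for large $u$, we have $M_\alpha(\zeta_t)-1\to v$. Since $f_\beta\leq f$, we have $M_\beta(\zeta_t)-1\leq v$. So \eqref{eq:max} gives $\tau(v)=v$. However, $f_\beta(x)>f_\alpha(x)$ for small $x$ and $f_\alpha(y)>f_\beta(y)$ for large $y$. At such a pair,
\[
d_1=af_\beta(x)+bf_\alpha(y)>\max\{M_\alpha,M_\beta\}-1,
\]
a contradiction.
\end{IEEEproof}

\begin{IEEEproof}\textbf{(Theorem~\ref{thm:approx})}
Statement 1) with constant $K$ implies 2) with constant $K^2$.

Assume 2), and normalize $f$. If both tails are bounded, Lemma~\ref{lem:bounded} gives (a). If $d_n\asymp nd_1$ uniformly, Lemma~\ref{lem:linear} gives (b). In the remaining case we may assume, by duality, that $\phi_+$ is unbounded. Lemma~\ref{lem:dichotomy} gives $f(u)\asymp u^\alpha$ at infinity with $\alpha>1$. The same lemma, applied to the dual generator, shows that either $f$ is bounded near $0$ or $f(u)\asymp u^\beta$ near $0$ with $\beta<0$. So the hypothesis of Lemma~\ref{lem:exp} holds, and we obtain (c).

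Finally, assume 3). If $\eta_i=H^2(P_i,Q_i)$, the squared Hellinger distance between the products is $1-\prod_i(1-\eta_i)$. This lies between $(1-1/e)\min\{1,\sum_i\eta_i\}$ and $\min\{1,\sum_i\eta_i\}$, which gives 1) in case (a). Case (b) follows from additivity of the KL divergence, and case (c) from multiplicativity of $1+D_{\alpha,c}/c$. In each case $\tau_n$ has the stated form.
\end{IEEEproof}

\end{document}
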